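\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\rmd}{\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Sharp tail thresholds for the Schrödinger--Bass algorithm}
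\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hasenbichler, Pammer and Thonhauser proposed a dual ascent algorithm for the Schrödinger--Bass bridge between marginals with finite second moments, and proved that it converges when the target has all exponential moments. We determine how far this result extends.

The algorithm converges for every source if and only if the target has some exponential moment. It admits a rate of convergence common to all sources if and only if the target is sub-Gaussian. For targets with tails at most $\exp(-c|z|^p)$, $p\ge2$, the duality gap after $n$ steps is $O(\exp(-c'n^{p/(p+2)}))$, and the exponent is optimal for this class. All negative results hold for the zero initial potential. From this potential, the algorithm fails even between a Gaussian and a Student law with equal means and covariances, for every sufficiently small volatility penalty $\beta$. An averaged variant converges for all marginals with finite second moments.
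\end{abstract}

\maketitle

\section{Introduction}

Optimal semimartingales with prescribed marginals are rarely explicit, and they are usually computed by alternating schemes modelled on Sinkhorn's algorithm. The Schrödinger--Bass bridge of Alouadi et al.~\cite{AHL} and Henry-Labordère et al.~\cite{HLM} optimizes over both drift and volatility, and one motivation for it in~\cite{AHL} is that it can reach heavy-tailed targets. Its natural alternating scheme, however, is known to converge only for light-tailed targets~\cite{HPT}. We show that a restriction on the tails is unavoidable, identify the exact restriction, and determine how the tails govern the worst-case speed.

\subsection{The Schrödinger--Bass algorithm}
For $\beta>0$ and $\mu,\nu\in\cP_2(\Rd)$, the Schrödinger--Bass problem is
\begin{equation}\label{eq:SB}\tag{SB}
V:=\inf_{\substack{X_0\sim\mu,\ X_1\sim\nu\\ \rmd X_t=a_t\rmd t+b_t\rmd B_t}}
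\E\int_0^1\Bigl(\frac12|a_t|^2+\frac\beta2|b_t-I_d|_{\rm HS}^2\Bigr)\rmd t .
\end{equation}
Write $q_\beta:=\frac\beta2|\cdot|^2$, let $\Box$ denote infimal convolution, and let $\gamma$ be the standard Gaussian law. Hasenbichler, Pammer and Thonhauser~\cite{HPT} showed that $V$ is the maximum of
\[
\cD[f]:=\int f\,\rmd\nu-\int q_\beta\Box(-\cT[f])\,\rmd\mu,
\qquad
\cT[f]:=-\log\bigl(e^{-q_\beta\Box(-f)}*\gamma\bigr).
\]
Here $f$ ranges over the \emph{admissible} potentials: $f\in L^1(\nu)$, the function $q_\beta-f$ is proper, convex and lower semicontinuous, and $\cT[f]\not\equiv-\infty$. Given an admissible $f_0$, their algorithm computes, for $n\ge1$,
\begin{equation}\label{eq:alg}\tag{Alg}
\begin{gathered}
u_n:=q_1-\tfrac1\beta\,q_\beta\Box(-\cT[f_{n-1}]),\qquad
\alpha_n:=(\nabla u_n)_\#\mu,\\
f_n\in\argmax_f\Bigl\{\int f\,\rmd\nu+\int\cT[f]\,\rmd\alpha_n\Bigr\}.
\end{gathered}
\end{equation}
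The simplest start is $f_0=0$, which gives $\alpha_1=\mu$.\footnote{The choice $f_0=q_\beta$ mentioned in~\cite{HPT} is not admissible, since $\cT[q_\beta]\equiv-\infty$.} The duality gap
\[
\Delta_n:=V-\cD[f_n]
\]
is non-increasing. By~\cite[Theorem~4.5]{HPT}, the normalized iterates converge to the dual optimizer if $\int e^{t|z|}\,\nu(\rmd z)<\infty$ for \emph{every} $t>0$. The proof is by compactness and gives no rate.

\subsection{Main results}
We say that the algorithm \emph{converges} if $\Delta_n\to0$. This implies convergence of the potentials in the sense of~\cite{HPT}; see Section~\ref{sec:step}. For $p\in[1,\infty)$, set
\[
\cE_p:=\Bigl\{\eta\in\cP_2(\Rd):\int e^{(|z|/R)^p}\,\eta(\rmd z)<\infty\text{ for some }R>0\Bigr\}.
\]
Fix $\beta>0$ and $\nu\in\cP_2(\Rd)$, and start from $f_0=0$. Our main results, Theorems~\ref{thm:threshold} and~\ref{thm:norate}, are the equivalences
\begin{align*}
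\nu\in\cE_1&\iff\Delta_n\to0\ \text{ for every }\mu\in\cP_2(\Rd),\\
\nu\in\cE_2&\iff\text{there is }\varepsilon_n\to0\text{ with }\Delta_n=O(\varepsilon_n)\ \text{ for every }\mu\in\cP_2(\Rd),
\end{align*}
where the implied constant may depend on $\mu$. In particular, the hypothesis of~\cite[Theorem~4.5]{HPT} is stronger than necessary for convergence, but too weak to give any rate.

If $\nu\in\cE_p$, and either $p\ge2$ or $\mu\in\cE_1$, we prove that
\begin{equation}\label{eq:rate}
\Delta_n\le C\exp\bigl(-c\,n^{p/(p+2)}\bigr).
\end{equation}
For every $p\ge1$, $\beta>0$ and $d\ge1$, there are $\mu\in\cE_1$ and $\nu\in\cE_p$ for which the iterates from $f_0=0$ satisfy the reverse inequality, with other constants (Theorem~\ref{thm:sharp}). So the worst case for sub-Gaussian targets is $\exp(-\Theta(\sqrt n))$. Convergence is linear if $\nu\in\cE_1$ and one of the two marginals has compact support. All upper bounds hold for every admissible $f_0$ (Theorem~\ref{thm:upper}).

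\subsection{From a Gaussian to a Student law: an illustration}
The counterexamples behind the two equivalences have discrete sources, but failure also occurs for familiar smooth marginals. Let $\mu=\gamma$, and let $\nu$ be a centered Student law with more than two degrees of freedom, scaled to have covariance $I_d$. Theorem~\ref{thm:student} shows that, for $f_0=0$ and all small $\beta$,
\[
\sup_n\cD[f_n]\le C\sqrt\beta,\qquad\text{whereas}\qquad V\ge c>0,
\]
with $c$ and $C$ independent of $\beta$. However long it runs, the algorithm recovers only a small fraction of the optimal value.

\subsection{The mechanism and an averaged algorithm}
We follow the maps $Y_n:=\nabla u_n$ in $L^2(\mu)$. In these coordinates, the variational problem of~\cite{HPT} is strongly concave for every $\beta>0$. A step of the algorithm maximizes a lower bound on this objective. Up to a change of scale and a quadratic error, the lower bound penalizes the displacement of $Y_n(x)$ by the log-Laplace transform of the part of $\nu$ currently assigned to $x$. When this transform is large the step is short, and in directions where it is infinite no step is possible.

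The obstruction therefore comes from the update rule. If one keeps the inner maximization in~\eqref{eq:alg} and updates $Y_n$ by averaging conditional means, the squared $L^2(\mu)$-error is $O(1/n)$ for all $\mu,\nu\in\cP_2(\Rd)$ (Theorem~\ref{thm:average}).

\subsection{Related literature}
The closest result is~\cite[Theorem~4.5]{HPT}, and we know of no earlier rate or counterexample for~\eqref{eq:alg}. The solver in~\cite{AHL} uses a different outer iteration, which our results do not address. Jiang, Xu and Zhang~\cite{JXZ} obtain linear rates for another problem, a semi-discrete Schrödinger bridge whose marginal constraints are replaced by transport penalties. For the corresponding iterations for Bass martingales, see~\cite{AMP,HJL,Mar}. For Sinkhorn's algorithm with unbounded marginals, Ghosal and Nutz~\cite{GN} prove polynomial rates, and exponential rates under convexity or tail conditions are obtained in~\cite{CCGT,CDG,Eck}.

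Several of our tools have precedents. The concavity in Proposition~\ref{prop:concave} is a counterpart of the convexity of the Bass functional and of its lift to $L^2$, studied by Backhoff-Veraguas, Schachermayer and Tschiderer~\cite{BST} and by Backhoff-Veraguas, Pammer and Schachermayer~\cite{BPS}. For a Dirac source it follows from the computation in~\cite[Lemma~A.6]{HPT}. We use a one-sided form of the known fact that a Lipschitz score is sub-Gaussian; see, e.g., \cite[Lemma~4]{CKMM}. Comparing the gain of a step with the gap through strong concavity is a standard method, applied to Sinkhorn's algorithm by Carlier~\cite{Car}. The averaging rule is that of fictitious play~\cite{Bro}.

\subsection{Organization of the paper}
Section~\ref{sec:lift} develops the $L^2$ formulation and analyzes a single step. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:fail} treats targets without exponential moments, and Section~\ref{sec:lower} proves the lower bounds on the rate. Appendix~\ref{sec:app} contains a postponed proof.

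\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item Throughout, $\beta>0$, $\mu,\nu\in\cP_2(\Rd)$, and
\[
\theta:=\frac{\beta}{1+\beta},\qquad \kappa:=\frac1{2(1+\beta)}.
\]
\item The norm and inner product of $L^2(\mu):=L^2(\mu;\Rd)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Closed balls are denoted by $B(z,r)$, and convex conjugates by $\psi^*$.
\item We write $\bar\nu$ for the mean of $\nu$, $\Var(\nu):=\int|z-\bar\nu|^2\,\nu(\rmd z)$, and $I_\nu$ for the relative interior of the convex hull of $\supp\nu$. The convex order is $\le_{\rm cvx}$.
\item $V_{\rm EOT}(\alpha,\rho)$ is the infimum of $\int H(\chi_y\,|\,\mathcal N(y,I_d))\,\alpha(\rmd y)$ over kernels $\chi$ with $\int\chi_y\,\alpha(\rmd y)=\rho$, where $H$ is the relative entropy.
\item The constants $c,C>0$ may change from line to line. They never depend on $n$ or on the point $x$.
\end{itemize}

\section{The variational problem in $L^2(\mu)$}\label{sec:lift}

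\subsection{Potentials and Laplace transforms}
For admissible $f$, set $\varphi_f:=(q_1-f/\beta)^*$, so that $-q_\beta\Box(-f)=\beta\varphi_f-q_\beta$. Completing the square gives
\begin{equation}\label{eq:K}
K_f(y):=q_\theta(y)-\cT[f](y)
=\log\int\exp\Bigl(\beta\varphi_f(\zeta)-\frac{1+\beta}2\bigl|\zeta-(1-\theta)y\bigr|^2\Bigr)\frac{\rmd\zeta}{(2\pi)^{d/2}} .
\end{equation}
As $K_f\not\equiv+\infty$, the convex function $\varphi_f$ is finite everywhere. After the substitution $\zeta\mapsto\zeta+(1-\theta)y$, Hölder's inequality and Fatou's lemma show that $K_f$ is convex and lower semicontinuous. For $y\in\dom K_f$, let $\chi^f_y$ be the probability measure with density proportional to the integrand in~\eqref{eq:K}.

We rely on the following two results of~\cite{HPT}.
\begin{itemize}
\item[(F1)] For every $\alpha\in\cP_2(\Rd)$,
\[
F(\alpha):=\min_{\rho\in\cP_2(\Rd)}\Bigl\{V_{\rm EOT}(\alpha,\rho)+\frac\beta2\cW_2^2(\rho,\nu)\Bigr\}
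=\max_f\Bigl\{\int f\,\rmd\nu+\int\cT[f]\,\rmd\alpha\Bigr\}.
\]
If $f$ is a maximizer, then $\rho:=\int\chi_y^f\,\alpha(\rmd y)$ attains the minimum, $\chi^f$ attains $V_{\rm EOT}(\alpha,\rho)$, and $(\nabla\varphi_f)_\#\rho=\nu$. See \cite[Theorem~2.7, Corollary~2.10, Lemma~2.14 and Remark~2.16]{HPT}.
\item[(F2)] We have $V=\max_f\cD[f]=\max_\alpha\{F(\alpha)-\frac\beta2\cW_2^2(\mu,\alpha)\}$. If $f^\circ$ maximizes $\cD$, then $u^\circ:=q_1-\frac1\beta q_\beta\Box(-\cT[f^\circ])$ is convex and differentiable, $\alpha^\circ:=(\nabla u^\circ)_\#\mu$ attains the second maximum, and $f^\circ$ attains $F(\alpha^\circ)$. See \cite[Theorem~3.1 and Remark~2.16]{HPT}.
\end{itemize}
By strict convexity of the entropy, the optimal kernel in (F1) is unique. It determines $\varphi_f$, and hence $f=q_\beta-\beta\varphi_f^*$, up to an additive constant. We normalize all maximizers by $\int f\,\rmd\nu=0$.

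Both the upper and the lower bounds of this paper rest on the next lemma.

\begin{lemma}[Comparison with a Laplace transform]\label{lem:laplace}
Let $f,f'$ be admissible, $y\in\dom K_f$ and $h\in\Rd$. Let $\zeta\sim\chi_y^f$ and set
\[
Z:=\nabla\varphi_f(\zeta),\qquad U:=\beta\varphi_{f'}\bigl(\zeta+(1-\theta)h\bigr)-\beta\varphi_f(\zeta).
\]
Then
\begin{equation}\label{eq:master}
K_{f'}(y+h)-K_f(y)=\log\E e^{U},\qquad U\ge\theta h\cdot Z+f'(Z)-f(Z).
\end{equation}
Moreover, $\Lambda(\xi):=\log\E e^{\xi\cdot Z}$ satisfies, for all $\xi\in\Rd$ and $s>0$,
\begin{equation}\label{eq:sandwich}
\Lambda(\xi)\le K_f\Bigl(y+\frac\xi\theta\Bigr)-K_f(y)\le\frac{\Lambda((1+s)\xi)}{1+s}+\frac{1+\beta}{2s\beta^2}|\xi|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The identity in~\eqref{eq:master} follows by translating the variable in~\eqref{eq:K}. For the inequality, use the Fenchel--Young relations
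\begin{align*}
\beta\varphi_f(\zeta)&=\beta\zeta\cdot Z-q_\beta(Z)+f(Z),\\
\beta\varphi_{f'}(\zeta+(1-\theta)h)&\ge\beta\zeta\cdot Z+\theta h\cdot Z-q_\beta(Z)+f'(Z).
\end{align*}
Taking $f'=f$ gives the lower bound in~\eqref{eq:sandwich}.

For the upper bound, let $\chi$ be the density of $\chi_y^f$, and let
\[
S:=\nabla\log\chi(\zeta)=\beta Z-(1+\beta)\bigl(\zeta-(1-\theta)y\bigr).
\]
Convexity of $\varphi_f$ gives $\chi(\zeta+a)\ge\chi(\zeta)\exp(a\cdot S-\frac{1+\beta}2|a|^2)$ for all $a\in\Rd$. Integrating in $\zeta$ yields $\E e^{a\cdot S}\le e^{(1+\beta)|a|^2/2}$. Expanding the square in~\eqref{eq:K}, we also have
\[
e^{K_f(y+h)-K_f(y)}=e^{-\kappa|h|^2}\,\E e^{h\cdot(\zeta-(1-\theta)y)}
=e^{-\kappa|h|^2}\,\E\bigl[e^{\theta h\cdot Z}e^{-(1-\theta)h\cdot S}\bigr].
\]
By Hölder's inequality with exponents $1+s$ and $1+1/s$, the logarithm of the right-hand side is at most $\frac1{1+s}\Lambda((1+s)\theta h)+\frac\kappa s|h|^2$. Take $h=\xi/\theta$.
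\end{proof}

\subsection{Strong concavity and averaging}
For $Y\in L^2(\mu)$, let $f_Y$ be the maximizer in (F1) for $\alpha=Y_\#\mu$, and write $\varphi_Y,K_Y,\chi^Y$ for the associated objects. Define
\[
\pi_x^Y:=(\nabla\varphi_Y)_\#\chi^Y_{Y(x)},\qquad
m_Y(x):=\int z\,\pi_x^Y(\rmd z),\qquad
w_Y(x):=(1+\beta)x-\beta Y(x).
\]
By (F1), $\int\pi_x^Y\,\mu(\rmd x)=\nu$, and hence $(m_Y)_\#\mu\le_{\rm cvx}\nu$. The identity
\begin{equation}\label{eq:square}
q_\beta(x-y)-q_\theta(y)=\kappa|(1+\beta)x-\beta y|^2-q_1(x)
\end{equation}
shows that
\begin{equation}\label{eq:G}
G(Y):=F(Y_\#\mu)-\frac\beta2\|\id-Y\|^2=\int\bigl(q_1-\kappa|w_Y|^2-K_Y(Y)\bigr)\,\rmd\mu .
\end{equation}
By (F2), $G\le V$, with equality at $Y^\circ:=\nabla u^\circ$, and $f_{Y^\circ}=f^\circ$. We write $w^\circ:=w_{Y^\circ}$.

\begin{proposition}[Strong concavity]\label{prop:concave}
The functional $G$ is continuous on $L^2(\mu)$, and $Y\mapsto G(Y)+\kappa\|w_Y\|^2$ is concave. For every $Y\in L^2(\mu)$,
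\begin{equation}\label{eq:gap}
\kappa\|w_Y-w^\circ\|^2\le V-G(Y)\le\kappa\|w_Y-m_Y\|^2-\kappa\|w^\circ-m_Y\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $Y,Y'\in L^2(\mu)$. Apply~\eqref{eq:master} to $f_Y,f_{Y'}$ with $y=Y(x)$ and $h=Y'(x)-Y(x)$, use Jensen's inequality, and integrate against $\mu$. Both potentials have $\nu$-integral zero, so
\begin{equation}\label{eq:subgrad}
\int K_{Y'}(Y')\,\rmd\mu-\int K_Y(Y)\,\rmd\mu\ge\theta\langle m_Y,Y'-Y\rangle=2\kappa\langle m_Y,w_Y-w_{Y'}\rangle .
\end{equation}
Thus $Y\mapsto\int K_Y(Y)\,\rmd\mu$ has the subgradient $\theta m_Y$ at every $Y$. It is therefore convex, and it is Lipschitz because $\|m_Y\|^2\le\int|z|^2\,\rmd\nu$. This proves the first two claims.

The upper bound in~\eqref{eq:gap} follows from~\eqref{eq:G} and~\eqref{eq:subgrad} with $Y'=Y^\circ$. For the lower bound, concavity gives, for $t\in(0,1)$,
\[
V\ge G\bigl((1-t)Y^\circ+tY\bigr)\ge(1-t)V+tG(Y)+\kappa t(1-t)\|w_Y-w^\circ\|^2 .
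\]
Subtract $V$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{lemma}[Continuity of the potentials]\label{lem:potentials}
If $Y_n\to Y$ in $L^2(\mu)$, then $f_{Y_n}\to f_Y$ in $L^1(\nu)$ and locally uniformly on $I_\nu$.
\end{lemma}

The proof is in Appendix~\ref{sec:app}. Strong concavity already yields a method that needs no exponential moment. Its analysis also provides the information on $w^\circ$ used in our counterexamples.

\begin{theorem}[The averaged algorithm]\label{thm:average}
Let $\mu,\nu\in\cP_2(\Rd)$ and $\tilde Y_1\in L^2(\mu)$, and define
\[
\tilde Y_{n+1}:=\frac1\beta\Bigl((1+\beta)\,\id-\frac1n\sum_{j=1}^n m_{\tilde Y_j}\Bigr),\qquad n\ge1 .
\]
Then $\|\tilde Y_{n+1}-Y^\circ\|^2\le4\Var(\nu)/(\beta^2n)$. Moreover,
\begin{equation}\label{eq:wopt}
\int w^\circ\,\rmd\mu=\bar\nu,\qquad
\int\psi(w^\circ)\,\rmd\mu\le\int\psi\,\rmd\nu\quad\text{for all convex }\psi:\Rd\to[0,\infty).
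\end{equation}
\end{theorem}

\begin{proof}
Comparing the two ends of~\eqref{eq:gap} gives $\langle w_Y-w^\circ,m_Y-w^\circ\rangle\le0$ for every $Y$. Set $S_0:=0$ and
\[
S_n:=\sum_{j\le n}\bigl(m_{\tilde Y_j}-w^\circ\bigr)=n\bigl(w_{\tilde Y_{n+1}}-w^\circ\bigr).
\]
Then $\|S_n\|^2\le\|S_{n-1}\|^2+\|m_{\tilde Y_n}-w^\circ\|^2$, and so
\[
\beta^2\|\tilde Y_{n+1}-Y^\circ\|^2=\|w_{\tilde Y_{n+1}}-w^\circ\|^2\le\frac1n\bigl(\Var(\nu)^{1/2}+\|w^\circ-\bar\nu\|\bigr)^2 .
\]
Hence $w^\circ$ is an $L^2$-limit of averages of maps $m_Y$. Jensen's inequality and Fatou's lemma give~\eqref{eq:wopt}. In particular $\|w^\circ-\bar\nu\|^2\le\Var(\nu)$, which yields the stated constant.
\end{proof}

\subsection{One step of the algorithm}\label{sec:step}
We return to~\eqref{eq:alg} and set $Y_n:=\nabla u_n$ and $K_n:=K_{f_n}$. For $n\ge1$ we have $f_n=f_{Y_n}$, and we write $w_n,m_n,\pi^n$ for the objects associated with $Y_n$. Since $u_{n+1}=(q_\theta+K_n/\beta)^*$, the map $Y_{n+1}$ is $1/\theta$-Lipschitz and
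\begin{equation}\label{eq:foc}
\theta\,w_{n+1}(x)\in\partial K_n\bigl(Y_{n+1}(x)\bigr)\qquad\text{for all }x\in\Rd,\ n\ge0 .
\end{equation}
If $f_0=0$, then $Y_1=w_1=\id$.

Call $x$ \emph{regular} if $K_n(Y_n(x))<\infty$ and $\pi_x^n\in\cP_2(\Rd)$ for all $n\ge1$. This holds for $\mu$-a.e.\ $x$. For regular $x$, define
\begin{gather*}
\Lambda_{n,x}(\xi):=\log\int e^{\xi\cdot z}\,\pi_x^n(\rmd z),\qquad
J_{n,x}(\xi):=K_n\bigl(Y_n(x)+\xi/\theta\bigr)-K_n\bigl(Y_n(x)\bigr),\\
P_n(x):=\sup_{\xi\in\Rd}\Bigl\{w_n(x)\cdot\xi-\frac{1+\beta}2|\xi|^2-J_{n,x}(\xi)\Bigr\}\ge0 .
\end{gather*}
Substituting $y=Y_n(x)+\xi/\theta$ in the infimum defining $q_\beta\Box(-\cT[f_n])(x)$ and using~\eqref{eq:square}, we find $\cD[f_n]=G(Y_n)+\int P_n\,\rmd\mu$ for $n\ge1$. That infimum is attained at $y=Y_{n+1}(x)$, so (F1) gives $\cD[f_n]\le G(Y_{n+1})$ for $n\ge0$. With $\Gamma_n:=V-G(Y_n)$ and~\eqref{eq:gap}, we obtain, for $n\ge1$,
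\begin{equation}\label{eq:chain}
\Delta_n+\int P_n\,\rmd\mu=\Gamma_n\le\Delta_{n-1},\qquad
\kappa\|w_n-w^\circ\|^2\le\Gamma_n\le\kappa\|w_n-m_n\|^2 .
\end{equation}
As $G$ is continuous, $\Delta_n\to0$ if and only if $Y_n\to Y^\circ$ in $L^2(\mu)$. In that case $\alpha_n\to\alpha^\circ$ in $\cW_2$, and $f_n\to f^\circ$ in $L^1(\nu)$ and locally uniformly on $I_\nu$ by Lemma~\ref{lem:potentials}. This contains the conclusion of~\cite[Theorem~4.5]{HPT}.

When $n$ and $x$ are fixed, we abbreviate $w_n(x),w_{n+1}(x),m_n(x),\Lambda_{n,x},J_{n,x}$ to $w,w^+,m,\Lambda,J$, and we set
\[
\xi^+:=\theta\bigl(Y_{n+1}(x)-Y_n(x)\bigr)=2\kappa(w-w^+).
\]

\begin{lemma}[Constraints on a step]\label{lem:step}
Let $n\ge1$ and let $x$ be regular. Then $w^+\in\partial J(\xi^+)$, and
\begin{gather}
m\cdot\xi^+\le\Lambda(\xi^+)\le J(\xi^+)\le w^+\cdot\xi^+,\label{eq:step}\\
0\le(w^+-m)\cdot\xi^+\le\kappa\bigl(|w|^2+|m|^2-|w^+|^2\bigr),\label{eq:between}\\
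|w^+-z|^2\le|w-z|^2+1+\frac1\kappa\log\frac1{\pi_x^n(B(z,1))}\qquad\text{for all }z\in\Rd.\label{eq:speed}
\end{gather}
If $x'$ is also regular and $h:=Y_n(x')-Y_n(x)$, then
\begin{equation}\label{eq:pair}
\Lambda_{n,x}(\theta h)+\Lambda_{n,x'}(-\theta h)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
The inclusion restates~\eqref{eq:foc}. Since $J(0)=0$, it gives the last inequality in~\eqref{eq:step}. The other two are Jensen's inequality and~\eqref{eq:sandwich}. Next, \eqref{eq:between} follows from~\eqref{eq:step} and
\[
2(w^+-m)\cdot(w-w^+)=|w|^2+|m|^2-|w^+|^2-|w+m-w^+|^2 .
\]
For~\eqref{eq:speed}, we use
\begin{equation}\label{eq:ball}
\Lambda_{n,x}(\xi)\ge\xi\cdot z-|\xi|+\log\pi_x^n(B(z,1)).
\end{equation}
Together with~\eqref{eq:step}, this gives
\[
|w^+-z|^2-|w-z|^2+|w-w^+|^2=\frac1\kappa\,\xi^+\cdot(z-w^+)\le2|w-w^+|-\frac1\kappa\log\pi_x^n(B(z,1)),
\]
and it remains to note that $2t-t^2\le1$. Finally, \eqref{eq:pair} is the sum of the lower bounds in~\eqref{eq:sandwich} at $Y_n(x)$ and at $Y_n(x')$.
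\end{proof}

\section{Convergence under one exponential moment}\label{sec:upper}

\begin{theorem}[Rates of convergence]\label{thm:upper}
Let $\mu\in\cP_2(\Rd)$, let $\nu\in\cE_p$ for some $p\ge1$, and let $f_0$ be admissible. There are $c,C>0$, depending on $\beta,p,\mu,\nu,f_0$, such that the following hold for all $n\ge1$.
\begin{enumerate}
\item The algorithm converges, and
\[
\Delta_n\le C\exp\bigl(-c\,n^{p/(p+2)}\bigr)+C\int_{\{|x|>cn\}}|x|^2\,\mu(\rmd x).
\]
\item If $p\ge2$ or $\mu\in\cE_1$, the integral may be omitted.
\item If $\mu$ has compact support, then $\Delta_n\le(1-c)\Delta_{n-1}$.
\item If $\nu$ is supported in a ball of radius $R>0$, then
\[
\Delta_n\le\frac{A}{1+\beta+A}\,\Delta_{n-1},\qquad A:=R^2+\frac{2R\sqrt{1+\beta}}{\beta}.
\]
\end{enumerate}
\end{theorem}

In view of~\eqref{eq:chain}, we want to bound $P_n$ from below by a multiple of $|w_n-m_n|^2$. The next lemma does so for moderate values of $w_n$, and shows that large values decrease.

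\begin{lemma}[Gain of a step]\label{lem:gain}
Let $n\ge1$, let $x$ be regular, and suppose that $\int e^{|z|/R}\,\pi_x^n(\rmd z)\le e^{2\sigma}$ for some $R>0$ and $\sigma\ge1$. Then $|m|\le2R\sigma$ and, with $c,C$ depending only on $\beta$ and $R$,
\begin{enumerate}
\item $P_n(x)\ge c\min\{\sigma^{-2}|w-m|^2,\ |w-m|\}$;
\item $|w^+|^2+c|w^+|\le|w|^2+C\sigma^2$;
\item $(1+c)|w^+|^2\le|w|^2+C\sigma^2$, provided that also $\int e^{|z|^2/R^2}\,\pi_x^n(\rmd z)\le e^{2\sigma^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $|m|\le2R\sigma$ and $\int e^{|z|/(R\sigma)}\,\rmd\pi_x^n\le e^2$. Using $e^t\le1+t+t^2e^{|t|}$, we deduce that $\Lambda(\xi)\le m\cdot\xi+C\sigma^2|\xi|^2$ for $|\xi|\le1/(2R\sigma)$. Also $\Lambda(\xi)\le2\sigma$ for $|\xi|\le1/R$. Set $\epsilon:=1/(4R)$. By~\eqref{eq:sandwich} with $s=1$, there is $C_0$ such that
\begin{equation}\label{eq:Jbound}
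J(\xi)-m\cdot\xi+\frac{1+\beta}2|\xi|^2\le
\begin{cases}
C_0\sigma^2|\xi|^2,&|\xi|\le\epsilon/\sigma,\\
C_0\sigma,&|\xi|\le\epsilon .
\end{cases}
\end{equation}
Let $g:=w-m$. If $|g|\ge2C_0\sigma/\epsilon$, the choice $\xi=\epsilon g/|g|$ gives $P_n(x)\ge\epsilon|g|/2$. Otherwise choose $\xi=tg/\sigma^2$ with $t:=\min\{1,\epsilon^2\}/(2C_0)$. Then $|\xi|\le\epsilon/\sigma$ and $P_n(x)\ge t|g|^2/(2\sigma^2)$. This proves (i).

By Lemma~\ref{lem:step}, every $\xi\in\Rd$ satisfies
\[
w^+\cdot\xi-J(\xi)\le w^+\cdot\xi^+-J(\xi^+)\le(w^+-m)\cdot\xi^+\le\kappa\bigl(|w|^2+|m|^2-|w^+|^2\bigr).
\]
For (ii), take the supremum over $|\xi|\le\epsilon$, where $J(\xi)\le C\sigma$ by~\eqref{eq:Jbound}. For (iii), the inequality $2\xi\cdot z\le R^2|\xi|^2+|z|^2/R^2$ and~\eqref{eq:sandwich} give $J(\xi)\le\sigma^2+C|\xi|^2$ on $\Rd$. Now take the supremum over all $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
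\emph{Part 1: assertions (i) and (ii).}
Choose $R$ with $\int e^{(|z|/R)^p}\,\rmd\nu<\infty$, and set
\[
\sigma_n(x):=\Bigl(1+\log\int e^{(|z|/R)^p}\,\pi_x^n(\rmd z)\Bigr)^{1/p},
\qquad\text{so that}\qquad\int e^{\sigma_n^p}\,\rmd\mu\le C .
\]
For $t\ge0$, $\sigma\ge1$ and $1\le r\le p$, we have $t^r\le\sigma^r+\sigma^{r-p}t^p$. Jensen's inequality then gives $\int e^{(|z|/R)^r}\,\rmd\pi_x^n\le e^{2\sigma_n(x)^r}$. So Lemma~\ref{lem:gain} applies with $\sigma=\sigma_n(x)$, including its part (iii) if $p\ge2$.

Fix $N\ge1$ and let $S:=\max_{j\le2N}\sigma_j$. By Lemma~\ref{lem:gain}(ii), there are $c_1,C'>0$ such that, for $j\le2N$, the bound $|w_{j+1}|\ge C'S^2$ implies $(|w_{j+1}|+c_1)^2\le|w_j|^2$. In other words,
\[
|w_{j+1}|\le\max\{C'S^2,\ |w_j|-c_1\}.
\]
Since also $|m_n|\le2RS$, the function $g_n:=|w_n-m_n|$ satisfies
\begin{equation}\label{eq:gbound}
g_n\le C_1S^2+\tau_N\qquad\text{for }N<n\le2N,
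\end{equation}
with $\tau_N:=(|w_1|-c_1N)_+$. If $p\ge2$, we iterate Lemma~\ref{lem:gain}(iii) instead and obtain~\eqref{eq:gbound} with $\tau_N:=e^{-cN}|w_1|$. The constants do not depend on $N$.

Let $s:=N^{1/(p+2)}$. Where $g_n>2C_1S^2$, we have $g_n\le2\tau_N$. Where $g_n\le2C_1S^2$ and $S\le s$, Lemma~\ref{lem:gain}(i) gives $g_n^2\le Cs^2P_n$. Therefore
\[
g_n^2\le Cs^2P_n+4\tau_N^2+4C_1^2S^4\mathbf 1_{\{S>s\}} .
\]
Moreover, $\int_{\{S>s\}}S^4\,\rmd\mu\le\sum_{j\le2N}\int_{\{\sigma_j>s\}}\sigma_j^4\,\rmd\mu\le CNe^{-s^p/2}$. By~\eqref{eq:chain}, there is $C_2\ge1$ such that, for $N<n\le2N$,
\[
\Gamma_n\le C_2s^2(\Gamma_n-\Gamma_{n+1})+\delta_N,\qquad
\delta_N:=C\|\tau_N\|^2+CNe^{-s^p/2}.
\]
Equivalently, $\Gamma_{n+1}-\delta_N\le(1-C_2^{-1}s^{-2})(\Gamma_n-\delta_N)$. Since $N/s^2=s^p=N^{p/(p+2)}$, iterating $N$ times gives
\[
\Delta_{2N+1}\le\Gamma_{2N+1}\le\delta_N+e^{-N/(C_2s^2)}\Gamma_1\le C\exp\bigl(-cN^{p/(p+2)}\bigr)+C\|\tau_N\|^2 .
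\]
As $w_1$ is Lipschitz, $\|(|w_1|-c_1N)_+\|^2\le C\int_{\{|x|>cN\}}|x|^2\,\rmd\mu$ for large $N$. If $p\ge2$ or $\mu\in\cE_1$, then $\|\tau_N\|^2$ is exponentially small in $N$. Monotonicity of $(\Delta_n)$ now gives (i) and (ii).

\emph{Part 2: compactly supported source.}
Choose $R$ with $\int e^{|z|/R}\,\rmd\nu<\infty$ and set $\epsilon:=1/(2R)$. By compactness, $\inf_{x\in\supp\mu}\mu(B(x,\epsilon/2))>0$. Hence, for every $n$ and every regular $x\in\supp\mu$, there is a regular $x'\in B(x,\epsilon/2)$ with $\int e^{|z|/R}\,\rmd\pi_{x'}^n\le C$. By~\eqref{eq:sandwich}, $|J_{n,x'}(\xi)|\le C$ for $|\xi|\le\epsilon$. Since $\theta|Y_n(x)-Y_n(x')|\le\epsilon/2$, it follows that
\[
\Lambda_{n,x}(\xi)\le J_{n,x}(\xi)\le2C\qquad\text{for }|\xi|\le\epsilon/2 .
\]
Using this along the coordinate axes, we see that Lemma~\ref{lem:gain} applies with $2\sqrt d/\epsilon$ in place of $R$ and with $\sigma$ independent of $n$ and $x$. The maps $w_n$ are equi-Lipschitz and, by~\eqref{eq:chain}, bounded in $L^2(\mu)$. So they are uniformly bounded on $\supp\mu$. Lemma~\ref{lem:gain}(i) thus gives $P_n\ge c|w_n-m_n|^2$, and (iii) follows from~\eqref{eq:chain}.

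\emph{Part 3: compactly supported target.}
Hoeffding's lemma gives $\Lambda(\xi)\le m\cdot\xi+R^2|\xi|^2/2$. Optimizing over $s$ in~\eqref{eq:sandwich} yields $J(\xi)\le m\cdot\xi+A|\xi|^2/2$. Therefore $P_n\ge|w_n-m_n|^2/(2(1+\beta+A))$, and (iv) follows from~\eqref{eq:chain}.
\end{proof}

\section{Failure for heavy-tailed targets}\label{sec:fail}

We first show that no further target can be added to the convergence statement in Theorem~\ref{thm:upper}.

\begin{theorem}[The threshold for convergence]\label{thm:threshold}
For $\beta>0$ and $\nu\in\cP_2(\Rd)$, the following are equivalent:
\begin{enumerate}
\item $\nu\in\cE_1$;
\item the algorithm converges for every $\mu\in\cP_2(\Rd)$ and every admissible $f_0$;
\item the algorithm converges for $f_0=0$ and every Dirac source $\mu$.
\end{enumerate}
If $\nu\notin\cE_1$, then for $f_0=0$ and some Dirac source the potentials $f_n$ also fail to converge to $f^\circ$ pointwise on $I_\nu$.
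\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that (i) implies (ii), which contains (iii). Suppose that $\nu\notin\cE_1$. The convex set
\[
D_\nu:=\Bigl\{\xi\in\Rd:\int e^{\xi\cdot z}\,\nu(\rmd z)<\infty\Bigr\}
\]
contains $0$, but not in its interior. So there is a unit vector $\mathbf e$ with $\xi\cdot\mathbf e\le0$ on $D_\nu$. Let $x:=\bar\nu+\mathbf e$, $\mu:=\delta_x$ and $f_0:=0$. Then $\pi_x^n=\nu$, and~\eqref{eq:step} forces $\xi^+\in D_\nu$ at every step. Hence $w_n(x)\cdot\mathbf e$ is non-decreasing in $n$. We have $w_1(x)=x$, and $w^\circ(x)=\bar\nu$ by~\eqref{eq:wopt}. Thus $(w_n-w^\circ)(x)\cdot\mathbf e\ge1$, and~\eqref{eq:chain} gives $\Delta_n\ge\kappa$ for all $n$.

For the last claim, note that $f':=f-\theta h\cdot(\id-\bar\nu)$ satisfies $\int f'\,\rmd\nu=\int f\,\rmd\nu$ and $K_{f'}(y+h)=K_f(y)+\theta h\cdot\bar\nu$. So $f\mapsto f'$ maps the maximizer in (F1) for $\delta_y$ to the maximizer for $\delta_{y+h}$. Consequently,
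\[
f_n-f^\circ=2\kappa\,(w_n-w^\circ)(x)\cdot(\id-\bar\nu).
\]
The set $D_\nu$ contains all vectors orthogonal to the affine hull of $\supp\nu$, so $\mathbf e$ is parallel to this hull. Hence $\bar\nu+t\mathbf e\in I_\nu$ for some $t>0$, and at this point $f_n-f^\circ\ge2\kappa t$ for all $n$.
\end{proof}

\begin{remark}[Non-optimal fixed points]
Suppose that $D_\nu=\{0\}$, as for a Student law, and let $\mu\in\cP_2(\Rd)$ be arbitrary. For $y\in\Rd$, let $f$ be the maximizer in (F1) for $\delta_y$. By~\eqref{eq:sandwich}, $\dom K_f=\{y\}$. Hence $u:=(q_\theta+K_f/\beta)^*$ is affine and $(\nabla u)_\#\mu=\delta_y$. Every Dirac mass is therefore a fixed point of~\eqref{eq:alg}, and by~\eqref{eq:gap} at most one of them is optimal.

These fixed points satisfy the static equations listed as the Schrödinger--Bass system in~\cite[Theorem~3.1]{HPT}. This does not affect the uniqueness of optimizers proved there. It does show that uniqueness of solutions to these equations, as stated in~\cite[Section~1.3]{HPT}, needs a further hypothesis. By Theorem~\ref{thm:upper}, $\nu\in\cE_1$ suffices.
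\end{remark}

We next show that the iterates can be trapped even if the source has full support and the same mean and covariance as the target.

\begin{theorem}[Light-tailed sources and polynomial targets]\label{thm:student}
Let $\mu$ have finite moments of all orders. Let $\nu\in\cP_2(\Rd)$ satisfy $\nu(B(z,1))\ge c_0(1+|z|)^{-a}$ for all $z\in\Rd$ and some $a,c_0>0$. Start the algorithm from $f_0=0$.
\begin{enumerate}
\item There are $\beta_0,C>0$, depending only on $\mu$ and $\nu$, such that $\sup_n\cD[f_n]\le C\sqrt\beta$ for $\beta\le\beta_0$. If $\mu\not\le_{\rm cvx}\nu$, then $\inf_{\beta>0}V>0$, so the algorithm does not converge for any sufficiently small $\beta$.
\item For every fixed $\beta>0$, the algorithm does not converge if $\mu$ is translated by a sufficiently long vector.
\end{enumerate}
\end{theorem}

Distinct laws with equal second moments are never in convex order, so (i) covers the example from the introduction. The proof relies on the following bound.

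\begin{lemma}[Confinement of the iterates]\label{lem:trap}
Let $f_0=0$ and $r_1\ge6(1+\beta)$. Suppose that
\begin{equation}\label{eq:tails}
\nu(B(z,1))\ge2\max\bigl\{\mu(\{|x|>r\}),\,e^{-r}\bigr\}\qquad\text{whenever }r\ge r_1,\ |z|=r^2 .
\end{equation}
Then
\[
\limsup_{n\to\infty}\|Y_n\|\le R_\infty:=e^{24(1+\beta)/r_1}\Bigl(r_1+\frac1\beta\Bigr)-\frac1\beta .
\]
\end{lemma}

\begin{proof}
Set $r_n:=2^{n-1}r_1$ and $R_n:=\max_{|x|\le r_n}|Y_n(x)|$, so that $R_1=r_1$. Fix $n$ and write $r:=r_n$. Suppose that $|x|\le2r$ and that $y:=Y_{n+1}(x)$ has norm $R_n+\delta$ with $\delta>0$.

Let $z:=r^2y/|y|$. By~\eqref{eq:tails}, the points of $B(0,r)$ send mass at least $\frac12\nu(B(z,1))\ge e^{-r}$ to $B(z,1)$ under $\pi^n$. So there is a regular $x'\in B(0,r)$ with $\pi_{x'}^n(B(z,1))\ge e^{-r}$. The vector $h:=y-Y_n(x')$ satisfies
\[
z\cdot h\ge r^2\delta,\qquad y\cdot h\ge0,\qquad|h|\le2R_n+\delta .
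\]
Using~\eqref{eq:ball} and~\eqref{eq:sandwich} on the left, and~\eqref{eq:foc} on the right, we obtain
\[
\theta(r^2\delta-|h|)-r\le K_n(y)-K_n(Y_n(x'))\le\theta\bigl((1+\beta)x-\beta y\bigr)\cdot h\le2\theta(1+\beta)r|h| .
\]
Thus $r^2\delta\le3(1+\beta)r(2R_n+\delta)+r/\theta$. Since $r\ge6(1+\beta)$, this gives $\delta\le12(1+\beta)(R_n+1/\beta)/r$. We have shown that
\[
R_{n+1}+\frac1\beta\le\Bigl(1+\frac{12(1+\beta)}{r_n}\Bigr)\Bigl(R_n+\frac1\beta\Bigr).
\]
As $\sum_n1/r_n=2/r_1$, it follows that $R_n\le R_\infty$ for all $n$. The Lipschitz bound gives $|Y_n(x)|\le R_\infty+\theta^{-1}|x|\mathbf 1_{\{|x|>r_n\}}$, and the last term tends to zero in $L^2(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
(i) The tails of $\mu$ decay faster than any power, so~\eqref{eq:tails} holds for all large $r_1$. For small $\beta$ we may take $r_1=\beta^{-1/2}$, which gives $R_\infty\le C\beta^{-1/2}$. Testing (F1) with $\rho=\alpha*\gamma$ shows that, for all $Y\in L^2(\mu)$,
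\[
G(Y)\le\frac\beta2\bigl((\|Y\|+C)^2-\|\id-Y\|^2\bigr)\le C\beta(1+\|Y\|).
\]
Here the constants depend only on $\mu$ and $\nu$. By~\eqref{eq:chain} and Lemma~\ref{lem:trap}, $\sup_n\cD[f_n]=\lim_nG(Y_n)\le C\sqrt\beta$.

If $\mu\not\le_{\rm cvx}\nu$, there is a $1$-Lipschitz convex function $\psi$ with $\delta:=\int\psi\,\rmd\mu-\int\psi\,\rmd\nu>0$. Every process of finite cost in~\eqref{eq:SB} satisfies
\[
\delta\le\E\psi(X_0)-\E\psi\bigl(\E[X_1|X_0]\bigr)\le\E\int_0^1|a_t|\,\rmd t .
\]
Hence $V\ge\delta^2/2$ for all $\beta$.

(ii) Let $\mu_b$ be the translate of $\mu$ by $b\in\Rd$. Fix $t\in(1,1/\theta)$ and take $r_1:=t|b|$. For $r\ge r_1$ we have $\mu_b(\{|x|>r\})\le\mu(\{|x|>(1-1/t)r\})$. So Lemma~\ref{lem:trap} applies to $\mu_b$ when $|b|$ is large, with $R_\infty=t|b|+O(1)$. By~\eqref{eq:wopt}, the mean of $Y^\circ$ is $((1+\beta)(\bar\mu+b)-\bar\nu)/\beta$, which has norm $|b|/\theta+O(1)$. For large $|b|$, therefore, $\|Y^\circ\|>R_\infty$ and $Y_n\not\to Y^\circ$.
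\end{proof}

\section{Lower bounds on the rate}\label{sec:lower}

Throughout this section, the algorithm starts from $f_0=0$.

\subsection{The sub-Gaussian threshold}

\begin{theorem}[The threshold for a rate]\label{thm:norate}
Let $\beta>0$, $\nu\in\cP_2(\Rd)$ and $f_0=0$. The following are equivalent:
\begin{enumerate}
\item $\nu\in\cE_2$;
\item for every $\mu\in\cP_2(\Rd)$ there are $c,C>0$ with $\Delta_n\le Ce^{-c\sqrt n}$ for all $n$;
\item there is a positive sequence $\varepsilon_n\to0$ with $\sup_n\Delta_n/\varepsilon_n<\infty$ for every $\mu\in\cP_2(\Rd)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, (i) implies (ii), and (ii) implies (iii) with $\varepsilon_n=1/n$. Now let $\nu\notin\cE_2$ and let $\varepsilon_n\to0$ be positive. We construct $\mu$ with $\sup_n\Delta_n/\varepsilon_n=\infty$. By Theorem~\ref{thm:threshold}, we may assume that $M:=\int e^{|z|/R}\,\rmd\nu<\infty$ for some $R>0$.

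Set $\ell(z):=-\log\nu(B(z,1))$. Then
\begin{equation}\label{eq:liminf}
\liminf_{|z|\to\infty}\ell(z)/|z|^2=0,
\end{equation}
since otherwise summing over a lattice covering by unit balls would give $\nu\in\cE_2$. We place the atoms of $\mu$ at points where this ratio is small, and use~\eqref{eq:speed} to show that the iterates move slowly there.

\emph{Part 1: the source.}
Choose $N_k\ge1$ with $\varepsilon_{N_k}\le8^{-k}$. We take $\mu=\sum_{k\ge0}\omega_k\delta_{x_k}$, where $x_0=0$ and
\[
r_k:=|x_k|\ge1,\quad\omega_k:=4^{-k}r_k^{-2}\quad(k\ge1),\qquad\omega_0:=1-\sum_{k\ge1}\omega_k\ge\frac23 .
\]
Any such $\mu$ belongs to $\cP_2(\Rd)$. We have $|m_n(x_j)|^2\le\omega_j^{-1}\int|z|^2\,\rmd\nu$, so~\eqref{eq:between} gives
\[
|w_n(x_j)|^2\le|x_j|^2+n\,\omega_j^{-1}\int|z|^2\,\rmd\nu .
\]
Once $x_1,\dots,x_{k-1}$ are fixed, there is therefore a number $L_k$, independent of all later choices, such that $|Y_n(x_j)|\le L_k$ for $j<k$ and $n\le N_k$.

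Write $B_k:=B(x_k,1)$ and $d_k:=1+\kappa^{-1}(\ell(x_k)+\log2)$. By~\eqref{eq:liminf}, we can choose $x_k$ recursively so that
\begin{gather}
r_k\ge8L_k,\qquad 1+R\log(M/\omega_k)\le r_k/5,\qquad\omega_k\le2^{-k-2}\nu(B_j)\ \ (1\le j<k),\label{eq:choice1}\\
\ell(x_k)+\log4\le\theta r_k^2/2,\qquad N_kd_k\le(\theta r_k/8)^2 .\label{eq:choice2}
\end{gather}
The $\mu$-integrals of $e^{|m_n|/R}$ and $e^{|w^\circ|/R}$ are at most $M$, by Jensen's inequality and~\eqref{eq:wopt}. So~\eqref{eq:choice1} yields, for all $n,k\ge1$,
\begin{equation}\label{eq:small}
1+|m_n(x_k)|\le\frac{r_k}5,\qquad|w^\circ(x_k)|\le\frac{r_k}5,\qquad\sum_{j>k}\omega_j\le\frac{\nu(B_k)}4 .
\end{equation}

\emph{Part 2: slow motion at $x_k$.}
Fix $k\ge1$. We claim that
\begin{equation}\label{eq:slow}
|w_n(x_k)-x_k|^2\le(n-1)d_k\qquad\text{for }1\le n\le N_k+1 .
\end{equation}
This is clear for $n=1$. Suppose that it holds for some $n\le N_k$. By~\eqref{eq:choice2}, $|Y_n(x_k)-x_k|=\beta^{-1}|w_n(x_k)-x_k|\le r_k/8$. For $j<k$, the vector $h:=Y_n(x_k)-Y_n(x_j)$ thus lies within $r_k/4$ of $x_k$. In particular, $h\cdot x_k\ge\frac34r_k^2$ and $|h|\le\frac54r_k$.

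By~\eqref{eq:pair} and Jensen's inequality, $\Lambda_{n,x_j}(\theta h)\le\theta h\cdot m_n(x_k)$. With~\eqref{eq:ball} and~\eqref{eq:small}, this gives
\[
\log\pi^n_{x_j}(B_k)\le\theta\bigl(|h|(1+|m_n(x_k)|)-h\cdot x_k\bigr)\le-\theta r_k^2/2 .
\]
So $\pi^n_{x_j}(B_k)\le\nu(B_k)/4$ for all $j<k$, by~\eqref{eq:choice2}. The atoms with $j>k$ have total mass at most $\nu(B_k)/4$. As $\nu=\sum_j\omega_j\pi^n_{x_j}$, we must have $\pi^n_{x_k}(B_k)\ge\nu(B_k)/2$. Now~\eqref{eq:speed} with $z=x_k$ gives~\eqref{eq:slow} for $n+1$.

Finally, \eqref{eq:choice2}, \eqref{eq:small} and~\eqref{eq:slow} imply $|w_{N_k+1}(x_k)-w^\circ(x_k)|\ge r_k/2$. By~\eqref{eq:chain},
\[
\Delta_{N_k}\ge\kappa\,\omega_kr_k^2/4=\kappa\,4^{-k-1}\ge\kappa\,2^{k-2}\varepsilon_{N_k}.\qedhere
\]
\end{proof}

\subsection{Optimality of the exponent}

The last example consists of well-separated clusters. A cluster of width $s$ has mass about $e^{-s^p}$, and its error decays no faster than $e^{-Cn/s^2}$ over the relevant range of $n$. The two factors balance when $s$ is of order $n^{1/(p+2)}$.

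\begin{theorem}[Sharpness of the rate]\label{thm:sharp}
For every $\beta>0$, $p\in[1,\infty)$ and $d\ge1$, there are $\mu\in\cE_1$, $\nu\in\cE_p$ and $c,C>0$ such that, for $f_0=0$,
\[
\Delta_n\ge c\exp\bigl(-C\,n^{p/(p+2)}\bigr)\qquad\text{for all }n\ge1 .
\]
If $p\le2$, one can take $\mu\in\cE_p$. In particular, the exponent in~\eqref{eq:rate} cannot be increased.
\end{theorem}

\begin{proof}
Both marginals will be supported on the first coordinate axis. Then $\nabla\varphi_{f_n}$ takes values in this axis almost everywhere, so $K_n$ depends only on the first coordinate for $n\ge1$. By~\eqref{eq:foc}, the maps $w_n$ and $Y_n$ send the axis into itself. We identify the axis with $\R$.

Let $b\ge\max\{64,2/\theta\}$ be large. For $k\ge1$, set
\[
s_k:=b^k,\qquad x_k:=\frac{64}\theta\,s_k^{\max\{1,p-1\}},\qquad
\omega_k:=\frac{e^{-s_k^p}}{\sum_je^{-s_j^p}}\ge e^{-s_k^p},
\]
and define
\[
\mu:=\sum_{k\ge1}\omega_k\delta_{x_k},\qquad\nu:=\sum_{k\ge1}\frac{\omega_k}2\bigl(\delta_{s_k}+\delta_{3s_k}\bigr).
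\]
These measures belong to the stated classes, and $\int z^2\,\rmd\nu\le6s_1^2$ for large $b$.

\emph{Part 1: the clusters decouple.}
We claim that, for all $n,k\ge1$,
\begin{equation}\label{eq:decouple}
0\le w_n(x_k)\le x_k,\qquad|m_n(x_k)-2s_k|\le e^{-2s_k^p},\qquad\pi^n_{x_k}(\{3s_k\})\ge\tfrac14 .
\end{equation}
The first property holds for $n=1$. By~\eqref{eq:between}, $w_{n+1}(x_k)$ lies between $w_n(x_k)$ and $m_n(x_k)$, so the first two properties at step $n$ imply the first at step $n+1$. It remains to deduce the last two from the first, for fixed $n$.

The first property gives $Y_n(x_k)\in[x_k,x_k/\theta]$ for all $k$. Hence $Y_n(x_j)-Y_n(x_i)\ge x_k/2$ whenever $i<k\le j$. Every point of $\supp\nu$ below $s_k$ is at most $s_k/2$. So~\eqref{eq:pair} yields
\begin{equation}\label{eq:cross}
\pi^n_{x_i}\bigl([s_k,\infty)\bigr)\,\pi^n_{x_j}\bigl((-\infty,s_k)\bigr)\le e^{-\theta x_ks_k/4}\le e^{-16s_k^p}.
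\end{equation}
Since $\sum_{i<k}\omega_i=\nu((-\infty,s_k))$, equal masses cross this cut in the two directions:
\[
\lambda_k:=\sum_{i<k}\omega_i\pi^n_{x_i}\bigl([s_k,\infty)\bigr)=\sum_{j\ge k}\omega_j\pi^n_{x_j}\bigl((-\infty,s_k)\bigr).
\]
Multiplying the two sums and using~\eqref{eq:cross} gives $\lambda_k\le e^{-8s_k^p}$. The mass $\eta_k$ of $\pi^n_{x_k}$ outside $\{s_k,3s_k\}$ therefore satisfies
\[
\eta_k\le(\lambda_k+\lambda_{k+1})/\omega_k\le2e^{-7s_k^p}.
\]
As $\omega_k\pi^n_{x_k}\le\nu$, each of these two points has mass at most $\frac12$, and hence at least $\frac12-\eta_k\ge\frac14$. By the Cauchy--Schwarz inequality,
\[
|m_n(x_k)-2s_k|\le3s_k\eta_k+\bigl(6s_1^2\eta_k/\omega_k\bigr)^{1/2}\le10s_ke^{-3s_k^p}\le e^{-2s_k^p}.
\]
This proves~\eqref{eq:decouple}.

By Theorem~\ref{thm:upper} and~\eqref{eq:chain}, $w_n(x_k)\to w^\circ(x_k)$ and $P_n(x_k)\to0$. Since $\pi^n_{x_k}\le\nu/\omega_k$, Lemma~\ref{lem:gain}(i) applies at $x_k$ with $\sigma$ independent of $n$, and shows that $(w_n-m_n)(x_k)\to0$. Hence
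\begin{equation}\label{eq:limit}
|w^\circ(x_k)-2s_k|\le e^{-2s_k^p}.
\end{equation}

\emph{Part 2: wide clusters are slow.}
Fix $k$, and set
\[
s:=s_k,\qquad\delta:=e^{-2s^p},\qquad t:=\bigl(1+64(1+\beta)s^{-2}\bigr)^{-1}.
\]
Consider a step at $x_k$ with $w\ge m$. We claim that
\begin{equation}\label{eq:contract}
w^+-m\ge\min\{s/64,\ t(w-m)\}.
\end{equation}
We have $\xi^+\ge0$, and the claim is trivial if $\xi^+=0$. By~\eqref{eq:decouple}, $z-m\ge s/2$ with $\pi^n_{x_k}$-probability at least $\frac14$. The function $e^u-1-u$ is non-negative, and it is at least $u^2/2$ for $u\ge0$. Therefore
\[
\Lambda(\xi)-m\xi\ge\log\bigl(1+\xi^2s^2/32\bigr)\ge\xi^2s^2/64\qquad\text{for }0\le\xi\le1/s .
\]
By convexity, $(\Lambda(\xi)-m\xi)/\xi$ is non-decreasing in $\xi>0$. So~\eqref{eq:step} gives $w^+-m\ge\frac s{64}\min\{s\xi^+,1\}$. If $w^+-m<s/64$, then $\xi^+\le64s^{-2}(w^+-m)$, and
\[
w-m=(w^+-m)+(1+\beta)\xi^+\le t^{-1}(w^+-m).
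\]
This proves~\eqref{eq:contract}.

Let $N\le s^{p+2}/(64(1+\beta))$, so that $t^N\ge e^{-s^p}\ge4\delta$. We show that $a_n:=w_n(x_k)-2s+\delta$ satisfies $a_n\ge t^{n-1}$ for $n\le N+1$. Clearly $a_1\ge1$. If the bound holds for some $n\le N$, then $w_n(x_k)-m_n(x_k)\ge a_n-2\delta>0$. Since $m_n(x_k)\ge2s-\delta$, \eqref{eq:contract} gives $a_{n+1}\ge\min\{s/64,ta_n\}\ge t^n$, as required.

By~\eqref{eq:limit}, $w_{N+1}(x_k)-w^\circ(x_k)\ge t^N-2\delta\ge\frac12e^{-s^p}$. Thus~\eqref{eq:chain} yields
\[
\Delta_N\ge\frac\kappa4\,\omega_ke^{-2s_k^p}\ge\frac\kappa4\,e^{-3s_k^p}\qquad\text{whenever }s_k^{p+2}\ge64(1+\beta)N .
\]
Given $N\ge1$, the smallest such $k$ satisfies $s_k\le b\,(64(1+\beta)N)^{1/(p+2)}$, and the theorem follows.
\end{proof}

\appendix

\section{Postponed proof}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:potentials}]
Write $f_n,\varphi_n,K_n$ for the objects associated with $Y_n$, and $f,\varphi,K$ for those associated with $Y$. It suffices to show that every subsequence has a further subsequence with the stated convergence.

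Let $X\sim\mu$, let $\zeta\sim\chi^Y_{Y(X)}$ given $X$, and let $Z:=\nabla\varphi(\zeta)\sim\nu$. Set
\begin{align*}
h_n&:=Y_n(X)-Y(X),\qquad A_n:=K_n(Y_n(X))-K(Y(X)),\\
U_n&:=\beta\varphi_n\bigl(\zeta+(1-\theta)h_n\bigr)-\beta\varphi(\zeta)-A_n,\\
U_n'&:=\theta h_n\cdot Z+f_n(Z)-f(Z)-A_n .
\end{align*}
Then $h_n\cdot Z\to0$ in $L^1$. By the Lipschitz property noted after~\eqref{eq:subgrad}, $\E A_n\to0$. Hence $\E U_n'\to0$. By~\eqref{eq:master}, $U_n\ge U_n'$ and $\E e^{U_n}=1$, so $\E U_n'\le\E U_n\le0$. It follows that $\E[e^{U_n}-1-U_n]\to0$ and $\E|U_n-U_n'|\to0$. As $e^u-1-u\ge\frac13\min\{u^2,|u|\}$, both $U_n$ and $U_n'$ tend to zero in $L^1$.

Pass to a subsequence along which $U_n\to0$ and $h_n\to0$ almost surely. Given $X$, the law of $\zeta$ is equivalent to Lebesgue measure. Finite convex functions that converge on a dense set converge locally uniformly \cite[Theorem~10.8]{Roc}. So, almost surely, $\beta\varphi_n-A_n\to\beta\varphi$ locally uniformly. In particular, $A_n-b_n\to0$ almost surely, where $b_n:=\beta(\varphi_n(0)-\varphi(0))$.

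We next show that $(A_n)$ is uniformly integrable. Jensen's inequality in~\eqref{eq:K} and the Fenchel--Young inequality give, for all $y,z\in\Rd$,
\[
K_n(y)+\tfrac d2\log(1+\beta)\ge\beta\varphi_n((1-\theta)y)\ge\theta y\cdot z-q_\beta(z)+f_n(z).
\]
Integrating in $z$ against $\nu$ gives $K_n(y)\ge\theta y\cdot\bar\nu-C$. Integrating in $y$ against $(Y_n)_\#\mu$ gives $f_n(z)\le C(1+|z|^2)$. Therefore
\[
\theta Y_n(X)\cdot\bar\nu-C-K(Y(X))\le A_n\le\theta h_n\cdot Z+C(1+|Z|^2)-f(Z)-U_n',
\]
and both bounds are uniformly integrable.

Consequently, $(b_n)$ is bounded and $A_n-b_n\to0$ in $L^1$. Since $\E A_n\to0$, we get $b_n\to0$ and $A_n\to0$ in $L^1$. Thus $\varphi_n\to\varphi$ locally uniformly, and the definition of $U_n'$ shows that $f_n\to f$ in $L^1(\nu)$.

Conjugation preserves epi-convergence \cite[Theorem~11.34]{RW}, so $\varphi_n^*=q_1-f_n/\beta$ epi-converges to $\varphi^*$. The gradients of $\varphi_n$ and $\varphi$ lie in $\supp\nu$ almost everywhere. Hence the domains of their conjugates lie in the affine hull of $\supp\nu$, and these domains contain $I_\nu$ by integrability. Applying \cite[Theorem~7.17]{RW} in this affine hull gives locally uniform convergence on $I_\nu$.
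\end{proof}

\end{document}
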